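# Short Proofs of the q⁴ Plan Cost Bound and of Best Approximation under the Q-Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Moerkotte, Neumann and Steidl showed that size estimates with q-error at most $q$ lead to a plan costing at most $q^4$ times the optimum, under the unrounded I/O cost formulas for sort merge and Grace hash joins. We prove this theorem from two elementary rules, one for sums and one for quotients. The proof treats both joins at once and never expands a cost function into a polynomial. We also reprove their theorem that, for a system satisfying the Haar condition and admitting a positive approximation, the best approximation under the q-error is unique and is determined by one more data point than there are parameters. Here a single exchange step replaces compactness, Lagrange multipliers and level set geometry.

## 1. INTRODUCTION

An optimizer chooses a plan by its estimated cost, but the user pays its true cost. The main theorem of Moerkotte, Neumann and Steidl [8, Theorem 3.5] limits the damage: if every size estimate is within a factor $q$ of the truth, the chosen plan is within a factor $q^4$ of the best one.

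The simplest proof known to us is the original one. It has four steps:

1. Expand the cost of a join into a quadratic polynomial and check the signs of its coefficients.
2. Express the cost of a plan as a polynomial in all intermediate sizes.
3. Use the signs and the degree to compare true and estimated costs in both directions.
4. Chain the two comparisons with the optimality of the chosen plan.

The first step is specific to each join method. In [8], it occupies an appendix for the sort merge join and is not carried out for the hash join. This suggests a question.

**Q1** Can the bound be read off the cost formulas as they stand?

It can. The most error-prone term of a join's cost is a quotient, namely data volume over buffer size. The loss of the optimizer is in turn a quotient of two costs. Each of the two divisions squares the error bound, which takes us from $q$ to $q^2$ to $q^4$. No polynomial form is needed.

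The original proof is already short, so the saving is modest. We remove the expansion and the reasoning about polynomials, whereas our last division is a compact form of the original chain of inequalities. The long proofs of [8] concern a second question.

**Q2** How much machinery is needed to characterize the approximation with the smallest q-error?

Under the hypotheses of [8, Theorem 4.3], elementary linear algebra suffices, and the saving is much larger.

Section 2 fixes the model. Section 3 answers Q1, and Section 4, which is independent of it, answers Q2. Section 5 gives examples, and Section 6 attributes the ideas we use. No proof relies on a result of [8] or on any other cited theorem.

## 2. DEFINING ERRORS AND COSTS

### 2.1 Errors

Let $X$ be a set of at least two relations. For nonempty $x\subseteq X$, let $s_x>0$ be the size of the join of the relations in $x$, and let $\hat s_x>0$ be its estimate. For a positive quantity $u$ computed from the sizes, $\hat u$ denotes the value of the same formula on the estimates. For $t\ge1$, we call $u$ *$t$-accurate* if

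$$u/t\le \hat u\le t\,u,$$

that is, if its q-error $\max(\hat u/u,\,u/\hat u)$ is at most $t$. Positive constants are 1-accurate, and $t$ may always be enlarged. Adding and dividing the defining inequalities gives two rules.

**(S)** A linear combination of $t$-accurate quantities with positive constant coefficients is $t$-accurate.

**(D)** The quotient of a $t$-accurate and a $t'$-accurate quantity is $tt'$-accurate.

### 2.2 Costs

As in [8], we use the model of Haas et al. [4] with floors and ceilings removed. The cost $C(P)$ of a plan $P$ is the sum of the costs of its joins, and $\hat C(P)$ is its value on the estimates. A join with input sizes $s_1,s_2$ costs

$$T_sN_s+T_{IO}N_{IO}+T_xN_x,$$

where the counts are as follows.

| | sort merge join | Grace hash join |
|---|---|---|
| volume $v$ | $s_1+s_2$ | $s_1+s_2$ |
| number $k$ of runs or buckets | $v/\mathrm{RL}$ | $Fs_1/(M-I_2)$ |
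| buffer $b$ per run or bucket | $M/k$ | $(M-I_1)/k$ |
| seeks $N_s$ | $4+v/b$ | $2+2k+v/b$ |
| I/O operations $N_{IO}$ | $v/I+v/O+v/b$ | $v/I_1+s_2/I_2+k+v/b$ |
| page transfers $N_x$ | $3v$ | $3v$ |

The disk times $T_s,T_{IO},T_x$, the memory size $M$, the buffer sizes $I,O,I_1,I_2<M$, the run length $\mathrm{RL}$ and the fudge factor $F$ are positive constants.

The sort merge formulas are those in [8, Appendix B]. The hash join formulas are not printed in [8]. We have reconstructed them from our recollection of [4] and explain them in Appendix A. By Remark 1 below, the result does not depend on their exact coefficients.

## 3. WHY Q⁴?

We allow any set of candidate plans, where each plan specifies a join method and a memory allocation for each of its joins. Theorem 3.5 of [8] is the case in which all joins use the same method and the same allocation. Nothing is assumed about the query graph, the shape of the plans, or independence.

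**THEOREM 3.1.** *Let $C$ be as in Section 2.2. Among the candidate plans, let $P$ minimize $C$ and let $\hat P$ minimize $\hat C$. If every size $s_x$ is $q$-accurate, then*

$$C(\hat P)\le q^4\,C(P).$$

PROOF. In every join, $v$ and $k$ are $q$-accurate by (S). By (D), $b$ is then $q$-accurate and $v/b$ is $q^2$-accurate. The cost of a plan is a positive linear combination of quantities of the forms $1,\ s_2,\ v,\ k,\ v/b$, so it is $q^2$-accurate by (S).

With the two plans held fixed, $\rho=C(\hat P)/C(P)$ is therefore $q^4$-accurate by (D). The choice of $\hat P$ gives $\hat\rho\le1$. Hence $\rho\le q^4$. □

**Remark 1.** The second paragraph needs only that plan costs are $q^2$-accurate. Since $s_is_j=s_i/(1/s_j)$, the rules give this for every nonzero polynomial of degree at most two with nonnegative coefficients. They thus cover every cost function to which the argument of [8] applies.

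**Remark 2.** The minimum and the maximum of two $t$-accurate quantities are $t$-accurate, because both operations are monotone and commute with positive scaling. So the proof is unchanged if $s_1$ is defined as the smaller input and $s_2$ as the larger. It is also unchanged if $b$ is clipped to a fixed positive interval, although the cost is then no longer a polynomial.

## 4. BEST APPROXIMATION UNDER THE Q-ERROR

Suppose we approximate data $(x_i,y_i)$, $1\le i\le m$, with $y_i>0$, by a function $\sum_{j=1}^d a_j\Phi_j$. Put $A_{ij}=\Phi_j(x_i)/y_i$. The q-error of the approximation is $\|Aa\|_Q$, where

$$\|z\|_Q=\max_i\max(z_i,1/z_i)$$

if all $z_i$ are positive, and $\|z\|_Q=\infty$ otherwise.

More generally, let $A\in\mathbb R^{m\times d}$ with $m>d$ be any matrix satisfying the hypotheses of [8, Theorem 4.3]:

- **Positivity.** Some vector $Aa$ has only positive entries.
- **Haar condition.** Any $d$ rows of $A$ are linearly independent.

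We write $A_J$ for the submatrix formed by the rows with indices in $J$.

### 4.1 A Lower Bound

A *dependency* is a nonzero vector $\lambda\in\mathbb R^m$ with $\lambda^{\mathrm T}A=0$. By positivity, it has entries of both signs. Define

$$\lambda_+=\sum_{\lambda_i>0}\lambda_i,\qquad \lambda_-=\sum_{\lambda_i<0}|\lambda_i|,\qquad h(\lambda)=\sqrt{\lambda_-/\lambda_+}.$$

**PROPOSITION 4.1.** *Let $\lambda$ be a dependency with support $J$. Then $\|A_Ja\|_Q\ge h(\lambda)$ for every $a$. Equality forces*

$$(Aa)_i=\begin{cases}h(\lambda)&\text{if }\lambda_i>0,\\ 1/h(\lambda)&\text{if }\lambda_i<0.\end{cases}\tag{1}$$

PROOF. We may assume that $t=\|A_Ja\|_Q$ is finite. Bounding each term separately gives

$$0=\sum_{i\in J}\lambda_i(Aa)_i\le t\lambda_+-\lambda_-/t,$$

so $t\ge h(\lambda)$. If $t=h(\lambda)$, the right side is zero. Every term then attains its bound, which is (1). □

### 4.2 Attaining the Bound

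Call a dependency a *circuit* if it has at most $d+1$ nonzero entries. By the Haar condition, it then has exactly $d+1$, and each set of $d+1$ indices supports exactly one circuit up to scaling. Hence $h$ takes only finitely many values on circuits. Since $h(-\lambda)=1/h(\lambda)$, the largest of these values is at least 1.

**THEOREM 4.2.** *Let $A\in\mathbb R^{m\times d}$, $m>d$, satisfy positivity and the Haar condition. Let $\lambda$ be a circuit maximizing $h$, let $J$ be its support, and put $q=h(\lambda)$. Then $\|A\,\cdot\|_Q$ and $\|A_J\,\cdot\|_Q$ both have minimum $q$, and they have the same unique minimizer.*

PROOF. The matrix $A_J$ has rank $d$. It is therefore injective, and its range is the hyperplane in $\mathbb R^J$ orthogonal to $\lambda$. The values prescribed by (1) lie in this hyperplane, because $q\lambda_+-\lambda_-/q=0$. So exactly one vector $a$ satisfies (1). As $q\ge1$, we have $\|A_Ja\|_Q=q$, and Proposition 4.1 gives

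$$\|Aa'\|_Q\ge\|A_Ja'\|_Q>q\qquad\text{for all }a'\ne a.$$

It remains to show that every entry of $z=Aa$ lies in $[1/q,q]$.

Suppose that $z_\ell$ does not, so that $\ell\notin J$. Row $\ell$ is a linear combination of the rows in $J$. Hence there is a dependency $\mu$ supported within $J\cup\{\ell\}$, with $\mu_\ell=1$ if $z_\ell>q$ and $\mu_\ell=-1$ if $z_\ell<1/q$. Put

$$\nu=\mu-\tau\lambda,\qquad \tau=\min_{i\in J}\mu_i/\lambda_i.$$

Then $\nu_\ell=\mu_\ell$, and $\nu_i/\lambda_i\ge0$ for all $i\in J$, with equality at least once. Thus $\nu$ is a circuit.

By (1) and the choice of $\mu_\ell$, we have $z_i\ge q$ wherever $\nu_i>0$ and $z_i\le1/q$ wherever $\nu_i<0$. The inequality is strict at $i=\ell$. Consequently,

$$0=\nu^{\mathrm T}z>q\nu_+-\nu_-/q.$$

This means $h(\nu)>q$, contradicting the choice of $\lambda$. □

**Remark 3.** The proof is constructive. Start from any circuit with $h\ge1$ and solve (1). If some entry of $Aa$ lies outside $[1/h,h]$, replace $\lambda$ by $\nu$ and repeat. Each exchange increases $h$, so the process ends at the best approximation.

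## 5. EXAMPLES

### 5.1 The Factor q⁴ Is Approached

For the sort merge formula with a fixed allocation, the factor in Theorem 3.1 cannot be lowered. Fix $q>1$ and take the chain query $R_1-R_2-R_3$ with the following base sizes.

| | $R_1$ | $R_2$ | $R_3$ |
|---|---|---|---|
| true size | $q(qN-1)$ | $N$ | $N$ |
| estimate | $qN-1$ | $N$ | $qN$ |

Obtain true and estimated join sizes by multiplying the base sizes, with a selectivity of $1/2$ for each join predicate. Every ratio $\hat s_x/s_x$ is then $1/q$, $1$ or $q$.

A join costs $g(v)$, where $g$ is increasing and $g(v)/v^2$ tends to a constant $\gamma>0$. Let $P_{ij}$ be the plan that joins $R_i$ and $R_j$ first. As $N\to\infty$, its cost is asymptotic to $\gamma$ times the square of its intermediate size. These sizes are asymptotically as follows.

| | $P_{12}$ | $P_{23}$ | $P_{13}$ |
|---|---|---|---|
| true size | $q^2N^2/2$ | $N^2/2$ | $q^2N^2$ |
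| estimate | $qN^2/2$ | $qN^2/2$ | $q^2N^2$ |

For $N>2$, each join of $P_{12}$ has a strictly smaller estimated volume than the corresponding join of $P_{23}$. So for large $N$ we have $\hat P=P_{12}$ and $P=P_{23}$, and $C(\hat P)/C(P)\to q^4$. This is a statement about the unrounded formula, in which $b$ may fall below one page.

### 5.2 A Line through Three Points

For a line fitted to three points with $x_1<x_2<x_3$, the circuits are the nonzero multiples of

$$\bigl(-y_1(x_3-x_2),\ \ y_2(x_3-x_1),\ \ -y_3(x_2-x_1)\bigr).$$

For the data $(1,20),(2,10),(3,60)$ of [8, Section 2], this vector is $(-20,20,-60)$. Theorem 4.2 gives $q=\sqrt{80/20}=2$. By (1), the fitted values are $10,20,30$, so the best line is $10x$, in agreement with [8].

## 6. RELATED WORK

The $q^4$ bound is due to Moerkotte, Neumann and Steidl [8], as is the comparison of two plans through their estimated costs. Dutt, Narasayya and Chaudhuri [3] obtain related guarantees for parametric optimization from an assumption of bounded cost growth. Mandarapu and Kunkunuru [6] study when the q-error predicts actual plan quality.

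Rules (S) and (D) are not new. They are standard in the error analysis of expressions without subtraction, for example in Olver's calculus of relative precision [9]. Rules of this kind are also known for the q-error itself [7]. Our contribution in Section 3 is to apply them to the unexpanded cost formulas and to the cost ratio, so that they make up the entire proof.

The existence, uniqueness and extremal set assertions of Theorem 4.2 are also from [8]. They are derived there from compactness, the Karush-Kuhn-Tucker conditions and the contact between cubes and strips. Setzer, Steidl, Teuber and Moerkotte [10] characterize best approximations through subdifferentials and also treat the continuous case.

Our argument in Section 4 adapts two classical ideas from Chebyshev approximation: the lower bound of de la Vallée Poussin and the exchange step associated with Remez and Stiefel (see [1]). Dunham [2] pointed out that Remez-type methods apply to the logarithmic error, whose maximum is the logarithm of the q-error. Best logarithmic and best relative approximations are also known to differ only by a constant factor [5]. That fact offers another short route to uniqueness, but it leaves the work to Chebyshev theory.

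## 7. CONCLUSION

For the unrounded sort merge and Grace hash join costs, the $q^4$ bound follows from two divisions: volume by buffer size, and one plan's cost by another's. Under positivity and the Haar condition, the characterization of the best approximation follows from one inequality and one exchange. We have not addressed the conditions for exact plan optimality in [8, Theorems 3.1–3.4], or cost formulas that retain floors and ceilings.

## APPENDIX

## A. COST OF GRACE HASH JOIN

This appendix explains the hash join column of Section 2.2. It is not a step of the proof.

The number $k$ of buckets is chosen so that the hash table for one build bucket, of size $Fs_1/k$, fills the $M-I_2$ pages available to it.

The partitioning phase reads both inputs through a buffer of $I_1$ pages. This takes $v/I_1$ operations and two initial seeks. The $k$ buckets share the remaining memory, so each has an output buffer of $b=(M-I_1)/k$ pages. Writing them takes $v/b$ operations, each of which is charged a seek.

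The matching phase reads each build bucket in one operation and reads the probe buckets through a buffer of $I_2$ pages. This takes $k+s_2/I_2$ operations and $2k$ seeks. Every page is read, written and read again, for a total of $3v$ transfers.
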